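# Communication Bounds for Convolutional Layers by Counting Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Data movement often dominates the cost of a convolutional layer. Chen, Demmel, Dinh, Haberle and Holtz derived mixed precision communication lower bounds for direct convolution from Hölder–Brascamp–Lieb inequalities and several constrained optimizations. We replace that derivation with two short counts of pairs, using only the Cauchy–Schwarz and AM–GM inequalities. For a single processor, our argument also removes the subtracted terms and raises the constant 9/4 to 3 at unit precision. The parallel bounds follow from the same counts. We make explicit two assumptions of the original proof: only input entries that are read are counted, and, in the memory-dependent small filter bound, the strides divide the filter dimensions. Both are necessary. For other strides we prove that bound with the best possible constant.

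## 1 Introduction

A convolutional layer uses each of its operands many times, and its running time depends heavily on how often those operands must be fetched. A communication lower bound limits what any reordering of the arithmetic can save. When its constant is explicit, it also shows how much room an implementation has left.

We study the bounds of Chen, Demmel, Dinh, Haberle and Holtz [2], whose main theorem adds constants and mixed precision to the asymptotic bounds of Demmel and Dinh [4]. The proof in [2] invokes the discrete Hölder–Brascamp–Lieb (HBL) theorem, reduces its hypotheses to a subgroup lattice, and computes that lattice. It then optimizes array footprints and exponents by Lagrange multipliers, with a case distinction on the precisions. Small filters require a lift to nine dimensions, a second HBL inequality and another optimization. Related bounds have been obtained through pebbling [3, 8, 12], but we know of no shorter proof of the mixed precision theorem.

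Our first contribution is a proof that needs none of these steps. It starts from the fact that *any two operands of a multiply-add determine it*. Every multiply-add therefore needs its own pairs of words to meet in the cache, while a load creates at most $M$ such pairs in a cache of size $M$. This proves the large filter bound for all precisions at once, without dividing the execution into segments. The small filter bound comes from counting pairs of multiply-adds that share a filter entry. Our second contribution is the optimal small filter constant when the strides do not divide the filter dimensions, where the constant printed in [2] is too large.

Section 2 gives the model, the results and one counting lemma. Section 3 proves the single processor theorem and then examines attainability. Section 4 deduces the parallel bounds. The proof of the main theorem consists of Sections 2.3 and 3.1.

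## 2 Preliminaries

### 2.1 CNN and Memory Model

A layer consists of the *updates* $(n,i,o,x,s)$, given by

$$
\mathrm{Output}(n,o,x)\mathrel{+}=\mathrm{Input}(n,i,\sigma x+s)\times\mathrm{Filter}(i,o,s).
$$

Here $n$ ranges over $N$ images, $i$ over $c_I$ input channels and $o$ over $c_O$ output channels. The pixel $x$ ranges over a $w_O\times h_O$ grid and the offset $s$ over a $w_F\times h_F$ grid. We write $\sigma x=(\sigma_wx_1,\sigma_hx_2)$, with strides $\sigma_w\le w_F$ and $\sigma_h\le h_F$. This is the loop nest called 7NL CNN in [2]. A *computation* performs all $G=Nc_Ic_Ow_Oh_Ow_Fh_F$ updates in some order.

The three arrays do not overlap. Let $|I|,|F|,|O|$ be the numbers of their entries that are accessed, and let $p_I,p_F,p_O$ be the numbers of words per entry. Put

$$
p=p_Ip_Fp_O,\qquad E_p=p_Ip_F+p_Ip_O+p_Fp_O .
$$

Our bounds are invariant under a change of the unit of storage. Measuring in bits if necessary, we take the precisions and the memory size to be integers.

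A processor has a cache of $M$ words, which must contain all three operands of an update when it is performed. In the *single processor model*, the cache starts empty, the result must end in main memory, and $X$ counts the words loaded or stored. In the *parallel model*, the three arrays start distributed over the local memories of $P$ processors. These memories play the role of caches, and $X$ is the largest number of words sent and received by one processor.

A word *arrives* when it passes from being absent from a cache to being present. As in [2], arrivals are paid for by communication:

$$
\text{each cache has at most } X \text{ arrivals.}\tag{1}
$$

This remains true if a processor may start a partial sum from zero without fetching the Output entry. The sum must eventually reach the entry, which is held elsewhere. So before it leaves the cache, either the sum is sent out or the entry is fetched, and we charge the arrival to that transfer (compare [1]).

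### 2.2 Results

Let $k(s)$ be the number of offsets congruent to $s$ modulo $(\sigma_w,\sigma_h)$, and define $K$ by

$$
K^{-1/2}=\text{the average of } k(s)^{-1/2}\text{ over all offsets } s .
$$

When the strides divide the filter dimensions, this is simply

$$
k(s)=K=K_0:=\frac{w_Fh_F}{\sigma_w\sigma_h}.
$$

**Theorem 2.1.** *Every computation in the single processor model satisfies*

$$
X\ \ge\ \max\left\{p_I|I|+p_F|F|+p_O|O|,\quad \frac{E_pG}{M},\quad 2G\sqrt{\frac{p}{KM}}\right\}.
$$

In Theorem 2.1 of [2], the last two terms are

$$
\frac{C_pG}{M}-M\qquad\text{and}\qquad 2G\sqrt{\frac{p}{K_0M}}-2M. \tag{2}
$$

We always have $C_p\le E_p$. If some precision $p_j$ exceeds the sum $p_\ell+p_m$ of the others, then $C_p=p_j(p_\ell+p_m)$ and this is clear. Otherwise $C_p=\frac14(p_I+p_F+p_O)^2$, and adding the three inequalities $p_j^2\le p_j(p_\ell+p_m)$ gives $4C_p\le 4E_p$.

Our theorem therefore implies the main theorem of [2] under the two assumptions that its proof uses. Without either of them, the printed statement is false.

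* **Only accessed entries count.** The proof in [2] assumes that all of Input is read, but its formula $|I|=Nc_I(\sigma_ww_O+w_F)(\sigma_hh_O+h_F)$ includes an unread border. With all dimensions, strides and precisions equal to 1, that formula would give $X\ge6$, although three loads and one store suffice. The accessed entries are counted by replacing $w_O,h_O$ with $w_O-1,h_O-1$.
* **The constant $K_0$ requires divisibility.** The proof in [2] uses $w_F/\sigma_w$ and $h_F/\sigma_h$ as loop lengths. Section 3.2 shows that if either is not an integer, the second expression in (2) is not a lower bound in general, and $K$ is the optimal replacement for $K_0$.

The same arguments give two parallel results.

**Theorem 2.2.** *Every computation in the parallel model satisfies*

$$
X\ \ge\ \max\left\{\frac{E_pG}{PM}-M,\quad \frac{2G}{P}\sqrt{\frac{p}{KM}}-2M\right\}.
$$

**Theorem 2.3.** *In the parallel model, let $A_p$ be the size in words of the largest array. If no processor initially holds more than $A_p/P$ words of any one array, then*

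$$
X\ \ge\ p^{1/3}\max\left\{\Big(\frac GP\Big)^{1/2},\ \Big(\frac{G}{P\sqrt K}\Big)^{2/3}\right\}-\frac{A_p}{P}.
$$

Theorem 2.2 implies its counterpart in [2], with the same divisibility condition on the second term. Theorem 2.3 of [2] has $K_0$ in place of $\sqrt K$. Ours implies it without any divisibility condition, since $\sqrt K\le K_0$ by (4) below.

### 2.3 Counting Pairs

Each of $n,i,o$ occurs in two of the three operands, and any two of $x$, $s$ and $\sigma x+s$ determine the third. Hence

$$
\text{any two operands of an update determine the update.}\tag{3}
$$

Give the update $(n,i,o,x,s)$ the weight $k(s)^{-1/2}$, and write $W(V)$ for the total weight of a set $V$ of updates. The whole layer has weight $G/\sqrt K$. When the strides divide the filter dimensions, $W(V)$ is just $|V|/\sqrt{K_0}$.

The following lemma adapts the familiar Cauchy–Schwarz proof of the three-dimensional Loomis–Whitney inequality [9].

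**Lemma 2.4.** *If a set $V$ of updates uses $a$ entries of Input, $b$ of Filter and $c$ of Output, then $W(V)^2\le abc$.*

*Proof.* Split $V$ into $b$ classes $V_f$ according to the Filter operand. By Cauchy–Schwarz, $W(V)^2\le b\sum_fW(V_f)^2$. This sum counts the ordered pairs

$$
u=(n,i,o,x,s),\qquad u'=(n',i,o,x',s)
$$

in $V$ with a common Filter operand, each with weight $1/k(s)$.

Label such a pair by the Input operand of $u$ and the Output operand of $u'$. The label reveals $n,i,n',o,x'$ and $\sigma x+s$. This confines $s$ to one residue class, with $k$ offsets say, and $s$ then determines $x$. So each label belongs to at most $k$ pairs, each of weight $1/k$. There are at most $ac$ labels, so the sum is at most $ac$. ∎

## 3 Single Processor Communication Bounds

### 3.1 Derivation of the Bounds

In both lemmas, one processor performs a set $U$ of updates, starting with $M_0\le M$ words in its cache.

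The first lemma counts pairs of words, as one does for covering designs [10] and for the $n$-body problem [5]. Demmel and Dinh [4] already noted that the large filter bound has the same power of $M$ as the $n$-body bound.

**Lemma 3.1.** $X\ge E_p|U|/M-M_0$.

*Proof.* Say that two words *meet* if they are ever in the cache together. Each arriving word, and each word present at the start, finds at most $M$ words there. By (1), at most $M(X+M_0)$ pairs meet.

An update requires $E_p$ pairs of words from different arrays to meet. By (3), no such pair serves two updates. Hence $E_p|U|\le M(X+M_0)$. ∎

The second lemma uses the segment method of Hong and Kung [6] and of Irony, Toledo and Tiskin [7]. The segment length $2M$ is that of Smith, Lowery, Langou and van de Geijn [11], and is also used in [2].

**Lemma 3.2.** $X\ge 2W(U)\sqrt{p/M}-2M$.

*Proof.* Cut the execution after every $2M$ arrivals. By (1), this gives at most $X/(2M)+1$ segments. The updates $V$ of one segment use at most $3M$ words, so in the notation of Lemma 2.4 we have $p_Ia+p_Fb+p_Oc\le3M$. That lemma and AM–GM give

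$$
p\,W(V)^2\le (p_Ia)(p_Fb)(p_Oc)\le M^3 .
$$

Summing over segments yields $W(U)\le\big(X/(2M)+1\big)\sqrt{M^3/p}$, which is the claim. ∎

*Proof of Theorem 2.1.* Each accessed word of Input and Filter is loaded, and each word of Output is stored. This gives the first term. Now let $U$ be the whole layer. Lemma 3.1 with $M_0=0$ gives the second term, and Lemma 3.2 gives

$$
X\ge 2G\sqrt{p/(KM)}-2M.
$$

This already recovers the bounds of [2].

To remove the $2M$, run the same computation on $m$ batches of images in turn. The result is a computation of the layer with $mN$ images, at cost $mX$. Thus $mX\ge 2mG\sqrt{p/(KM)}-2M$. Divide by $m$ and let $m\to\infty$. ∎

### 3.2 Attainability

We now show that $K$ is the right parameter. This is not needed for the proofs of the lower bounds. We use the standard blocking that keeps a tile of Output in the cache [3, 11], with a separate tile shape for each residue class of offsets.

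**Proposition 3.3.** *Fix the filter dimensions, strides and precisions. As $M\to\infty$, there are layers with $G\ge M^2$ that can be computed on a single processor with*

$$
X\le(2+o(1))\,G\sqrt{p/(KM)}.
$$

*Proof.* Treat the residue classes one after another. For a class with $k$ offsets, use Output tiles of $z\times z$ pixels and $t$ channels, where

$$
z=\left\lfloor\Big(\frac{p_FkM}{p_Ip_O}\Big)^{1/4}\right\rfloor,\qquad
t=\left\lfloor\frac{M-p_I}{p_Oz^2+p_Fk}\right\rfloor .
$$

Take $N=1$ and $c_I=M^2$, and let $w_O,h_O,c_O$ be common multiples of all the tile dimensions.

Load a tile. For each input channel, load the $kt$ relevant Filter entries. Then pass the relevant Input entries through the cache one at a time, performing all of their updates for this tile and class. There are at most $(z+w_F)(z+h_F)$ such entries. Store the tile after the last channel. By the choice of $t$, the cache never overflows.

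Each channel contributes $kz^2t\sim kM/p_O$ updates, and both $p_Fkt$ and $p_Iz^2$ are asymptotic to $\sqrt{p_Ip_FkM/p_O}$. The cost per update is therefore at most

$$
\frac{p_Fkt+p_I(z+w_F)(z+h_F)+2p_Oz^2t/c_I}{kz^2t}=(2+o(1))\sqrt{\frac{p}{kM}} .
$$

Summing over all updates and using the definition of $K$ completes the proof. ∎

To compare $K$ with $K_0$, let $k_r\ge1$ be the sizes of the $\sigma_w\sigma_h$ residue classes. Then $\sum_r k_r=w_Fh_F$ and $K^{-1/2}=\sum_r\sqrt{k_r}/(w_Fh_F)$. Cauchy–Schwarz and $k_r\ge1$ give, respectively,

$$
K_0\le K\le K_0^2. \tag{4}
$$

The first inequality is an equality exactly when all $k_r$ agree, that is, when both strides divide the corresponding filter dimensions. In every other case, the computations of Proposition 3.3 cost less than the second expression in (2) for large $M$, because $M=o(G/\sqrt M)$. For a $3\times3$ filter with both strides equal to 2, the constant in (2) is too large by the factor $6/(1+\sqrt2)^2\approx1.03$.

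## 4 Parallel Communication Bounds

Some processor performs a set $U_1$ of updates with $|U_1|\ge G/P$. Some processor, possibly another, performs a set $U_2$ with $W(U_2)\ge G/(P\sqrt K)$.

*Proof of Theorem 2.2.* Apply Lemma 3.1 to $U_1$, using $M_0\le M$, and apply Lemma 3.2 to $U_2$. ∎

*Proof of Theorem 2.3.* We use load balance as in [2]. A processor that uses $a,b,c$ entries of the three arrays needs at least $(p\,abc)^{1/3}$ words from one of them. It starts with at most $A_p/P$ of those words, so (1) gives

$$
X\ge(p\,abc)^{1/3}-A_p/P .
$$

For $U_1$, fact (3) shows that each of $ab$, $ac$ and $bc$ is at least $G/P$. Hence $abc\ge(G/P)^{3/2}$, which gives the first term. For $U_2$, Lemma 2.4 gives $abc\ge G^2/(P^2K)$, which gives the second. ∎

## 5 Conclusion

The communication bounds for direct convolution follow from counting pairs of words that meet in the cache and pairs of updates that share a filter entry. These counts handle all precisions together. In the single processor model they lead to bounds with no subtracted terms, an improvement raised as a possibility in [2]. The small filter constant is optimal for fixed filter dimensions, strides and precisions as the cache and the layer grow. We leave open the best constant in the large filter bound.
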